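# A SHORT CONVERGENCE PROOF FOR PROXIMAL LINEAR METHODS IN DC COMPOSITE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Moudafi's theorem that two proximal linear methods, for minimizing $g\circ c-h$ and $g-h\circ c$, are descent methods whose cluster points are critical. Here $g$ and $h$ are proper, closed and convex, the one composed with $c$ is $L$-Lipschitz, and $c$ has a $\beta$-Lipschitz Jacobian. The objective is bounded below, and the step sizes satisfy $\inf_k\lambda_k>0$ and $\lambda_kL\beta\le1$. The proof applies the subgradient inequality for $h$ in two opposite directions. The second application eliminates the subgradients chosen by the algorithm, so the proof needs no asymptotic regularity, no compactness of subgradients and no closedness of subdifferential graphs.

**Keywords.** Critical point; DC composite function; Majorization; Proximal linear method; Reflection.

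**2020 Mathematics Subject Classification.** 49J53, 65K10, 90C26.

## 1. Introduction and Preliminaries

This note concerns the two problems

$$\min_{x\in\mathbb R^d} f(x):=g(c(x))-h(x) \tag{1.1}$$

and

$$\min_{x\in\mathbb R^d} f(x):=g(x)-h(c(x)), \tag{1.2}$$

in which $g$ and $h$ are convex and $c:\mathbb R^d\to\mathbb R^m$ is smooth. Both extend the DC program

$$\min_{x\in\mathbb R^d} f(x):=g(x)-h(x). \tag{1.3}$$

The standard method for (1.3) is the DCA [2], of which proximal versions are given in [3, 4]. For (1.1) with $h=0$, the prox-linear method is analyzed in [5, 6]. Le Thi, Huynh and Pham Dinh [7] proved criticality of cluster points for a related DC composite algorithm. Tao, Liu and Pan [8] proved convergence of an inexact method under a Kurdyka–Łojasiewicz assumption.

Moudafi [1] proposed the following iterations, started at a point $x_0$ where $f$ is finite. For (1.1),

$$\begin{cases} w_k\in\partial h(x_k);\\ x_{k+1}=\arg\min_{x}\Big(g\big(c(x_k)+\nabla c(x_k)(x-x_k)\big)-\langle w_k,x-x_k\rangle+\frac1{2\lambda_k}\|x-x_k\|^2\Big),\end{cases} \tag{1.4}$$

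and for (1.2),

$$\begin{cases} w_k\in\nabla c(x_k)^*\partial h(c(x_k));\\ x_{k+1}=\arg\min_{x}\Big(g(x)-\langle w_k,x-x_k\rangle+\frac1{2\lambda_k}\|x-x_k\|^2\Big).\end{cases} \tag{1.5}$$

Each algorithm stops when $x_{k+1}=x_k$.

As in [1], we assume throughout that $f$ is bounded below and that $c$ is $C^1$ with a $\beta$-Lipschitz Jacobian. The component composed with $c$ is convex and $L$-Lipschitz on $\mathbb R^m$, and the other is proper, closed and convex. On the step sizes we assume

$$\lambda:=\inf_k\lambda_k>0\qquad\text{and}\qquad\lambda_kL\beta\le1\quad\text{for all }k. \tag{1.6}$$

This includes the range used in [1], namely $\liminf_k\lambda_k>0$ and $0<\lambda_k<1/(L\beta)$. The main result of [1] (Theorems 2.1, 2.2, 3.1 and 3.2 there) is that both algorithms are descent methods and that the cluster points of bounded sequences of iterates are critical. We prove all four theorems, under the same numbers, without assuming that the iterates are bounded.

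The proof in [1] follows the usual pattern of DC programming; compare [9, Theorem 3.4] and [10, Theorem D.2]. It sums a sufficient decrease estimate to obtain $\|x_{k+1}-x_k\|\to0$, bounds the subgradients, and extracts a further subsequence along which they converge. It then uses the closedness of the graphs of $\partial g$ and $\partial h$.

The shortest argument we know for methods of this kind is that of Razaviyayn, Hong and Luo [11, Theorem 1]. They bound $f(x_{k+1})$ by the value of an upper model at an arbitrary test point and pass to the limit. Their model must depend continuously on $x_k$, which fails here because $w_k$ can jump when $h$ is nonsmooth. A direct adaptation would still have to bound $(w_k)$, extract a further subsequence, and use the closedness of the graph of $\partial h$.

We keep the outline of [11] and remove these steps by a reflection. To see the idea, consider (1.3) with $h$ finite. Every $w\in\partial h(x)$ satisfies $-\langle w,u\rangle\le h(x-u)-h(x)$, so that

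$$g(x+u)-h(x)-\langle w,u\rangle\ \le\ g(x+u)+h(x-u)-2h(x).$$

The right side does not contain $w$. It is convex in $u$, equals $f(x)$ at $u=0$, and is minimized at $u=0$ exactly when $0\in\partial g(x)-\partial h(x)$.

This last equivalence is a case of the classical link between common subgradients and exactness of the infimal convolution; see [12, Chapter 16]. Bounding a criticality measure by the decrease of $f$ is also a known device [13], although the measure there depends on the chosen subgradient. What we have not found in the literature is the use of reflection to eliminate the subgradients from the convergence proof.

We use two standard facts. First, if $\psi:\mathbb R^m\to\mathbb R$ is $L$-Lipschitz, then

$$\big|\psi(c(x+u))-\psi(c(x)+\nabla c(x)u)\big|\le L\Big\|\int_0^1\big(\nabla c(x+tu)-\nabla c(x)\big)u\,dt\Big\|\le\frac{L\beta}2\|u\|^2. \tag{1.7}$$

The second is Fermat's rule combined with the convex sum rule [14, Theorems 23.8, 23.9 and 25.1]. Let $\varphi$ be proper and convex, $\psi$ finite and convex, $q$ differentiable and convex, and $A$ linear. If $x$ minimizes $\varphi+\psi(b+A\,\cdot)+q$, then

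$$0\in\partial\varphi(x)+A^*\partial\psi(b+Ax)+\nabla q(x). \tag{1.8}$$

Recall also that a finite convex function is continuous and has a subgradient at every point.

**Definition 1.1** ([1]). Let $\psi$ denote the component composed with $c$ and $\varphi$ the other one. Thus $(\varphi,\psi)=(h,g)$ in (1.1) and $(\varphi,\psi)=(g,h)$ in (1.2). A point $\bar x$ is *critical* for $f$ if

$$\partial\varphi(\bar x)\cap\nabla c(\bar x)^*\partial\psi(c(\bar x))\ne\emptyset.$$

One lemma serves both problems. The reflection is the minus sign in the function

$$\Phi(x,z):=\varphi(z)+\psi\big(c(x)-\nabla c(x)(z-x)\big)+\frac1{2\lambda}\|z-x\|^2.$$

**Lemma 1.1.** *Suppose that $\varepsilon_k\to0$ and that a sequence $(x_k)$ satisfies*

$$\Phi(x_k,x_k)\le\Phi(x_k,z)+\varepsilon_k\qquad\text{for all }k\text{ and all }z\in\mathbb R^d. \tag{1.9}$$

*Then every cluster point $\bar x$ of $(x_k)$ is critical.*

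*Proof.* The function $x\mapsto\Phi(x,x)=\varphi(x)+\psi(c(x))$ is lower semicontinuous, and $\Phi(\cdot,z)$ is continuous for each $z\in\operatorname{dom}\varphi$. Passing to the limit in (1.9) along a subsequence converging to $\bar x$ gives $\Phi(\bar x,\bar x)\le\Phi(\bar x,z)$ for all such $z$. Hence $\bar x$ minimizes $\Phi(\bar x,\cdot)$, and (1.8) gives $0\in\partial\varphi(\bar x)-\nabla c(\bar x)^*\partial\psi(c(\bar x))$. □

From now on we write $A_k:=\nabla c(x_k)$ and $u_k:=x_{k+1}-x_k$.

## 2. The P-L Method (1.4) for Problem (1.1)

In this section $g$ is convex and $L$-Lipschitz, $h$ is proper, closed and convex, and $(\varphi,\psi)=(h,g)$. Since $f$ is bounded below, $h$ is in fact finite. By (1.4), $u_k$ is the unique minimizer of the strongly convex function

$$M_k(u):=g(c(x_k)+A_ku)-h(x_k)-\langle w_k,u\rangle+\frac1{2\lambda_k}\|u\|^2,$$

and $M_k(0)=f(x_k)$. The choice of $w_k$ means that

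$$\langle w_k,u\rangle\le h(x_k+u)-h(x_k)\qquad\text{for all }u. \tag{2.1}$$

**Theorem 2.1.** *Under the standing assumptions, including (1.6), at each step of Algorithm (1.4) either*

*(i) $x_{k+1}=x_k$ and $x_k$ is critical, or*

*(ii) $f(x_{k+1})<f(x_k)$.*

*Proof.* By (1.7), (2.1) and $L\beta\le1/\lambda_k$, we have $f(x_k+u)\le M_k(u)$ for all $u$. Therefore

$$f(x_{k+1})\le M_k(u_k)\le M_k(u)\qquad\text{for all }u. \tag{2.2}$$

If $u_k\ne0$, the second inequality is strict at $u=0$, which gives (ii). If $u_k=0$, then (1.8) gives $w_k\in A_k^*\partial g(c(x_k))$, which gives (i). □

**Theorem 2.2.** *Under the same assumptions, every cluster point $\bar x$ of an infinite sequence generated by Algorithm (1.4) is critical, that is,*

$$\nabla c(\bar x)^*\partial g(c(\bar x))\cap\partial h(\bar x)\ne\emptyset.$$

*Proof.* The sequence $(f(x_k))$ decreases and is bounded below, so $\varepsilon_k:=f(x_k)-f(x_{k+1})\to0$. Given $z$, use (2.2) with $u=x_k-z$, then (2.1) with the opposite vector $z-x_k$, together with $\lambda_k\ge\lambda$:

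$$f(x_k)-\varepsilon_k\le M_k(x_k-z)\le\Phi(x_k,z)-2h(x_k).$$

Since $f(x_k)=\Phi(x_k,x_k)-2h(x_k)$, this is (1.9), and Lemma 1.1 applies. □

## 3. The P-L Method (1.5) for Problem (1.2)

In this section $g$ is proper, closed and convex, $h$ is convex and $L$-Lipschitz, and $(\varphi,\psi)=(g,h)$. By (1.5), all iterates lie in $\operatorname{dom}g$, and $u_k$ is the unique minimizer of the strongly convex function

$$M_k(u):=g(x_k+u)-h(c(x_k))-\langle w_k,u\rangle+\frac1{2\lambda_k}\|u\|^2.$$

Again $M_k(0)=f(x_k)$. Writing $w_k=A_k^*v_k$ with $v_k\in\partial h(c(x_k))$, we have

$$\langle w_k,u\rangle=\langle v_k,A_ku\rangle\le h(c(x_k)+A_ku)-h(c(x_k))\qquad\text{for all }u. \tag{3.1}$$

**Theorem 3.1.** *Under the standing assumptions, including (1.6), at each step of Algorithm (1.5) either*

*(i) $x_{k+1}=x_k$ and $x_k$ is critical, or*

*(ii) $f(x_{k+1})<f(x_k)$.*

*Proof.* By (1.7), (3.1) and $L\beta\le1/\lambda_k$, we have $f(x_k+u)\le M_k(u)$ for all $u$. So (2.2) holds again, and it gives (ii) when $u_k\ne0$. If $u_k=0$, then (1.8) gives $w_k\in\partial g(x_k)$, which gives (i). □

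**Theorem 3.2.** *Under the same assumptions, every cluster point $\bar x$ of an infinite sequence generated by Algorithm (1.5) is critical, that is,*

$$\partial g(\bar x)\cap\nabla c(\bar x)^*\partial h(c(\bar x))\ne\emptyset.$$

*Proof.* As before, $\varepsilon_k:=f(x_k)-f(x_{k+1})\to0$. Given $z$, use (2.2) with $u=z-x_k$, then (3.1) with the opposite vector $x_k-z$, together with $\lambda_k\ge\lambda$:

$$f(x_k)-\varepsilon_k\le M_k(z-x_k)\le\Phi(x_k,z)-2h(c(x_k)).$$

Since $f(x_k)=\Phi(x_k,x_k)-2h(c(x_k))$, this is (1.9), and Lemma 1.1 applies. □

This completes the proof of the main result. The two remarks below are not needed for it.

**Remark 3.1** (The statements in [1]). Theorems 2.2 and 3.2 of [1] do not repeat the upper bound on $\lambda_k$, but their proofs use it, and some such bound is necessary. Take $d=m=1$ and $c(x)=x^2/2$. In (1.1) let $g(t)=t$ and $h=0$, and in (1.2) let $g=0$ and $h(t)=-t$. Then $L=\beta=1$, $f(x)=x^2/2$, and both algorithms read $x_{k+1}=(1-\lambda_k)x_k$. For $\lambda_k\equiv2$ and $x_0=1$, the cluster points $\pm1$ are not critical.

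The formula displayed in [1, Theorem 2.2] is the criticality condition for (1.2), evidently a misprint; we have proved the condition for (1.1). Also, the proof of [1, Proposition 2.1] needs $\lambda_kL\beta$ to stay away from $1$, which the hypotheses there do not ensure. The argument above does not need this.

**Remark 3.2** (Longer steps). All four theorems remain true if the upper bound in (1.6) is relaxed to $\lambda_kL\beta\le\kappa$ for a constant $\kappa\in[1,2)$. Indeed, put $\delta_k:=M_k(0)-M_k(u_k)$. Strong convexity gives $\|u_k\|^2/(2\lambda_k)\le\delta_k$. Then (1.7), with (2.1) or (3.1), yields

$$f(x_{k+1})\le M_k(u_k)+\frac{\kappa-1}{2\lambda_k}\|u_k\|^2\le f(x_k)-(2-\kappa)\delta_k.$$

Hence $f$ decreases strictly when $u_k\ne0$, and $\delta_k\to0$. The case $u_k=0$ is unchanged. Since $f(x_k)-\delta_k\le M_k(u)$ for all $u$, the proofs of Theorems 2.2 and 3.2 apply with $\delta_k$ in place of $\varepsilon_k$. The example in Remark 3.1 shows that $\kappa=2$ cannot be allowed. When $(\lambda_k)$ is bounded, the inequality $\|u_k\|^2\le2\lambda_k\delta_k$ also recovers the asymptotic regularity stated in [1].

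In summary, both algorithms satisfy the same inequality (1.9), with the roles of $g$ and $h$ exchanged, and criticality follows from a single passage to the limit. Like [1], this note makes no claim about convergence of the whole sequence. It would be interesting to know whether the reflected function $\Phi$ also shortens the Kurdyka–Łojasiewicz analysis used for that purpose in [8].
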